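# Clutter Rejection by Phase Codes With a Similarity Constraint: The Role of the Reference Code

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much stationary clutter can be rejected by a phase code of length $N$ whose entries must stay within distance $\epsilon$ of those of a reference code. We allow continuous phases and consider clutter of rank at most $\beta N$, with $\beta$ and $\epsilon$ fixed and $N$ large. For a random reference, drawn independently of the clutter, the worst-case rejection in decibels has exact order $\epsilon/\sqrt\beta$, provided that $\epsilon\le1$ and this ratio exceeds an absolute constant. It is attained at every Doppler frequency by solving $\lceil\log_2N\rceil$ convex programs. One random reference also serves all such clutter covariances at once, with a rejection of order at least $(\epsilon^2/\beta)^{1/5}$ dB, if $\epsilon^2\ge C\beta\ln^5(e/\beta)$. No reference can guarantee more than order $1+\epsilon^2/\beta$ dB at all Doppler frequencies. With the P3 reference and $\epsilon\le1$, a single flat clutter band of any fixed width cannot be rejected by more than about 6 dB.

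**Index Terms:** Radar Phase Codes, Similarity Constraint, Spectral Notching, Non-Convex Quadratic Optimization.

## I. Introduction

A waveform adapted to its interference environment must still have a usable ambiguity function. The usual safeguard is to keep it close to a reference waveform [1].

In [2], De Maio, De Nicola, Huang, Luo, and Zhang maximize the Signal to Noise Ratio (SNR) over the phase codes within $l_\infty$ distance $\epsilon$ of a reference. They prove approximation bounds for semidefinite relaxation, and experiment with P3 and Barker references. In [3], similarity is combined with a bound on the energy radiated in protected bands, and feasibility is studied with amplitude modulation allowed. Nulling by small phase perturbations is classical for arrays [4], [5] and for waveforms [6]. Necessary conditions and an empirical feasibility indicator for unimodular nulling appear in [7]. In [8], binary sequences achieve exponential accuracy on one low-pass band, without a similarity constraint.

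To our knowledge, earlier work does not determine how deeply clutter can be rejected by phase codes within a given similarity radius, or how this depends on the reference. We study both questions for stationary clutter occupying a fraction $\beta$ of the $N$ degrees of freedom. For continuous phases, $C\sqrt\beta\le\epsilon\le1$, and large $N$, the results are as follows. Those for random references hold with probability tending to one.

| Reference | Clutter of rank at most $\beta N$ | Rejection in dB at the worst Doppler |
|---|---|---|
| Random | worst one fixed before the draw | $\Theta(\epsilon/\sqrt\beta)$ |
| Random | circulant, fixed before the draw | $\Omega(\epsilon^2/\beta)$ |
| Random | chosen after the draw | $\Omega((\epsilon^2/\beta)^{1/5})$ if $\epsilon^2\ge C\beta\ln^5(e/\beta)$ |
| Arbitrary | an explicit comb | $O(\epsilon^2/\beta)$ |
| P3 | one flat band (circulant) | at most $6.03$ |

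Our algorithm combines the linearization of [4], [5] with an iteration of Graves' type [9]. Its analysis uses clipping, as in the construction of Kashin representations [10]. The third row uses Maurey's empirical method, following work on sparse trigonometric polynomials [11], and is closest to the $L_1$ discretization theorem of Dai and Temlyakov [12]. That theorem concerns a finite, well-conditioned dictionary and involves the logarithm of its size. Here the clutter frequencies may be arbitrarily close, and the required $\epsilon$ does not depend on $N$. The comb exploits the endpoint behavior of Chebyshev polynomials, a device also used in [13].

The paper is organized as follows. Sections II and III give the model and the design criterion. Section IV introduces the algorithm, and Section V analyzes it for random references. Section VI proves the performance limits, and Section VII concludes.

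## II. System Model

We use the pulse train model of [2],
$$v=\alpha\,c\odot p+w .$$
Here $c\in\mathbb C^N$ is a phase code, that is, $|c(k)|=1$ for $0\le k<N$. The steering vector is $p(k)=e^{j2\pi fk}$, where $f\in[0,1)$ is the normalized Doppler frequency, and $\odot$ is the entrywise product.

The disturbance $w$ has covariance $M=I+T$. The clutter covariance $T\ne0$ is Hermitian, positive semidefinite, and Toeplitz. We call such a matrix *stationary*. The matrix $T_f=T\odot(pp^\dagger)^*$ is also stationary and has the same eigenvalues.

By the Carathéodory–Toeplitz theorem, there is a measure $\mu\ge0$ of mass $\operatorname{tr}T/N$ such that
$$x^\dagger Tx=\int|\hat x|^2d\mu,\qquad \hat x(\xi)=\sum_kx(k)e^{-j2\pi k\xi}.\tag{1}$$
For $0<\beta\le1$, let $\tau_\beta(T)$ be the sum of all but the $\lfloor\beta N\rfloor$ largest eigenvalues. It vanishes when the rank is at most $\beta N$.

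Throughout, $\|\cdot\|$ is the Euclidean norm. The letters $C$ and $\kappa$ denote large and small positive absolute constants, whose values may change.

## III. Clutter Rejection Criterion

The SNR objective of [2] is $c^\dagger Rc$ with $R=(I+T_f)^{-1}$. By the Cauchy–Schwarz inequality,
$$N\ge c^\dagger Rc\ge\frac{N^2}{N+c^\dagger T_fc}\ge N-c^\dagger T_fc.\tag{2}$$
The fraction is the normalized SNR of the matched filter without whitening. Thus a small leakage $c^\dagger T_fc$ brings both receivers close to the clutter-free value $N$. If $\mu$ describes protected bands, (1) shows that the same form measures the energy radiated in them.

For a reference phase code $c_0$ and $0<\epsilon\le2$, define
$$J_f=\min\{c^\dagger T_fc:\ \|c-c_0\|_\infty\le\epsilon,\ |c(k)|=1\text{ for all }k\}.\tag{3}$$
Every fixed phase code satisfies $\int_0^1c^\dagger T_fc\,df=\operatorname{tr}T$. We therefore call $10\log_{10}(\operatorname{tr}T/J_f)$ the *rejection*.

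A *random reference* has independent entries, uniform either on the unit circle or on the roots of unity of a given order at least three. In both cases,
$$E[c_0(k)]=E[c_0(k)^2]=0.\tag{4}$$
Such a reference has a good ambiguity function. At each nonzero lag $l$, the products $c_0(k+l)c_0^*(k)$ are independent and centered. Hoeffding's inequality and a union bound over a Doppler grid show that all sidelobes at nonzero lags are $O(\sqrt{N\ln N})$ with probability tending to one. Passing to a code feasible for (3) changes them by at most $2\epsilon N$.

## IV. Phase Coding Algorithm for Clutter Rejection (PCA-CR)

The algorithm first cancels the leakage of the reference in a linearized model. Each later step cancels the leakage of the previous linearization error. Exponentials of vectors are taken entrywise.

**Algorithm I: PCA-CR**

The inputs are $T\succeq0$, $c_0$, a radius $0<\epsilon_1\le1/6$, and an integer $L\ge1$.

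1. Set $\theta_0=0$ and $x_0=c_0$.
2. For $n=0,\dots,L-1$, find a minimizer $u_n$ of
$$\|T^{1/2}(x_n+jc_0\odot u)\|\quad\text{over } u\in\mathbb R^N,\ \|u\|_\infty\le2^{-n-1}\epsilon_1,$$
and set
$$\theta_{n+1}=\theta_n+u_n,\qquad x_{n+1}=c_0\odot(e^{j\theta_{n+1}}-e^{j\theta_n}-ju_n).$$
3. Return $c=c_0\odot e^{j\theta_L}$.

Each step is a box-constrained least squares problem, whose minimizers do not change when $T$ is rescaled. Since $\|\theta_n\|_\infty\le\epsilon_1$, the output is always a phase code with $\|c-c_0\|_\infty\le\epsilon_1$.

### A. Rejection Bound

Define
$$\mathcal B(T)=\{z=T^{1/2}y:\ \|z\|_1\le1,\ \|y\|\le N^{-1/2}\},$$
$$X_1(z)=\Re[z^\dagger c_0],\qquad X_2(z)=\tfrac12\|z\|_1-\sum_k|\Im[z^*(k)c_0(k)]|,$$
and let $\delta(c_0,T)$ be the maximum of $\max(X_1,X_2)$ over $\mathcal B(T)$. The first function measures the correlation of the reference with a clutter signal. The second measures how poorly phase perturbations act on that signal.

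**Theorem 4.1:** If $\delta(c_0,T)\le\epsilon_1/6$ and $4^L\ge\operatorname{tr}T$, the output of Algorithm I satisfies $c^\dagger Tc\le\epsilon_1^2N$.

*Proof.* Write $\delta=\delta(c_0,T)\le1/36$ and $b_n=2^{-n}\epsilon_1/6$, so that step $n$ imposes $\|u\|_\infty\le3b_n$. Let $z=T^{1/2}y$ with $\|y\|\le1$. By homogeneity,
$$X_i(z)\le\delta(\|z\|_1+\sqrt N),\qquad i=1,2.\tag{5}$$

The derivative of $e^{jt}-jt$ has modulus at most $|t|$. Hence $\|x_{n+1}\|_\infty\le3\epsilon_1b_n\le b_{n+1}$. Using this for $n\ge1$, and (5) for $n=0$, we obtain
$$\Re[z^\dagger x_n]\le b_n(\|z\|_1+\sqrt N).$$

By the minimax theorem and (5), the optimal value at step $n$ is
$$\begin{aligned}
&\max_{\|y\|\le1}\Big(\Re[z^\dagger x_n]-3b_n\sum_k|\Im[z^*(k)c_0(k)]|\Big)\\
&\quad\le b_n\max_{\|y\|\le1}\Big((1+3\delta)(\|z\|_1+\sqrt N)-\tfrac32\|z\|_1\Big)\le\tfrac32b_n\sqrt N .
\end{aligned}$$
The updates telescope to $c=\sum_{n<L}(x_n+jc_0\odot u_n)+x_L$. Therefore
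$$\|T^{1/2}c\|\le\tfrac12\epsilon_1\sqrt N+b_L\sqrt{N\operatorname{tr}T}\le\epsilon_1\sqrt N.\qquad\square$$

## V. Phase Coding With a Random Reference

**Theorem 5.1:** There is an absolute constant $C$ with the following property. Let $c_0$ be a random reference, and suppose that
$$0<\beta\le1,\qquad D\ge1,\qquad N\ge(e^D/\beta)^C,\qquad C\sqrt\beta\,D^\nu\le\epsilon\le2 .$$
In each of the cases below, with probability at least $1-1/N$,
$$J_f\le e^{-D}\operatorname{tr}T+CD^{2\nu}\tau_\beta(T)\quad\text{for every } f.\tag{6}$$

- (a) $\nu=1$, and $T$ is any stationary matrix fixed in advance.
- (b) $\nu=1/2$, and $T$ is any circulant stationary matrix fixed in advance.
- (c) $\nu=5/2$ and $D\ge\ln(e/\beta)$. In this case (6) holds simultaneously for all stationary $T$.

A code meeting the bound is returned by Algorithm I applied to $T_f$, with $L=\lceil\log_2N\rceil$ and a radius $\epsilon_1\le\epsilon$ depending only on $\beta,D,\nu$.

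### A. Three Estimates

Let $Q=T(I+T)^{-1}$. The two *halves* of the index set are $\{0,\dots,\lceil N/2\rceil-1\}$ and its complement. Stationarity enters through linear prediction.

**Proposition 5.2:** Let $T$ be stationary, with $\ln\det(I+T)\le\ell N$ and $\ell\le1/2$. If $x$ is supported on one half, then
$$x^\dagger Qx\le4\ell\|\hat x\|_\infty^2.\tag{7}$$
In particular, $Q_{kk}\le4\ell$ for every $k$.

*Proof.* Let $M_i$ be the leading $i\times i$ block of $I+T$, with $\det M_0=1$. By the Toeplitz structure,
$$\sigma_i:=\min_{h(0)=1}h^\dagger M_{i+1}h=\frac{\det M_{i+1}}{\det M_i}.$$
These numbers are nonincreasing and at least one, and their product over $0\le i<N$ is $\det(I+T)$. For $n=\lfloor N/2\rfloor$ it follows that $\sigma_n\le e^{2\ell}\le1+4\ell$. By (1), the corresponding minimizer satisfies
$$\int_0^1|\hat h-1|^2d\xi+\int|\hat h|^2d\mu\le4\ell .$$

Define $x'$ by $\hat x'=(\hat h-1)\hat x$ if $x$ lies on the first half, and by $\hat x'=(\hat h^*-1)\hat x$ otherwise. In both cases $x'$ is supported in $\{0,\dots,N-1\}$, and
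$$\|x'\|^2+(x+x')^\dagger T(x+x')\le4\ell\|\hat x\|_\infty^2 .$$
The minimum of the left side over all $x'\in\mathbb C^N$ is $x^\dagger Qx$. $\square$

For $D\ge1$, let $\mathcal T(\beta,D)$ be the class of stationary matrices with
$$\operatorname{tr}T\le\beta e^DN,\qquad\ln\det(I+T)\le3\beta DN .$$
If $T$ belongs to this class and $z\in\mathcal B(T)$, then $|z(k)|^2\le T_{kk}/N$. Consequently,
$$\|z\|^2\le\|z\|_1\|z\|_\infty\le(\beta e^D/N)^{1/2}.\tag{8}$$

Let $g\in\mathbb C^N$ have independent standard normal real and imaginary parts. The Gaussian width of a bounded set is $\mathcal W(\mathcal B)=E\sup_{z\in\mathcal B}\Re[z^\dagger g]$.

**Proposition 5.3:** If $T\in\mathcal T(\beta,D)$ and $\eta\ge\max(\beta,\max_kQ_{kk})$, then $\mathcal W(\mathcal B(T))\le5\sqrt{\eta D}$.

*Proof.* Put $a=\sqrt{2\eta D}$ and $s=Qg$. Let $r(k)$ be $s(k)$ minus its projection onto the disc of radius $a$. Then $\|s-r\|_\infty\le a$, so every $z\in\mathcal B(T)$ satisfies
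$$\Re[z^\dagger g]\le a+N^{-1/2}\big(\|T^{1/2}(I-Q)g\|+\|T^{1/2}r\|\big).$$
The first norm has mean square $2\operatorname{tr}[T(I+T)^{-2}]\le2\eta N$.

Each $s(k)$ is circular Gaussian with $E|s(k)|^2\le2\eta$. Thus $P(|s(k)|>a)\le e^{-D}$. For fixed $x$, the function $g\mapsto\Re[x^\dagger r]$ is odd and Lipschitz. Since $0\preceq Q\preceq I$ and $s(k)\mapsto r(k)$ is 1-Lipschitz, its squared gradient is almost everywhere at most
$$\sum_k|x(k)|^2\,\mathbf 1\{|s(k)|>a\}.$$
The same holds for the imaginary part. The Gaussian Poincaré inequality, $\operatorname{Var}F\le E\|\nabla F\|^2$, gives $E|x^\dagger r|^2\le2e^{-D}\|x\|^2$. Summing over the eigenvectors of $T$ yields
$$E\|T^{1/2}r\|^2\le2e^{-D}\operatorname{tr}T\le2\beta N.$$
The width is therefore at most $\sqrt{2\eta D}+\sqrt{2\eta}+\sqrt{2\beta}$. $\square$

**Proposition 5.4:** Let $\mathcal U$ be the union of the sets $\mathcal B(T)$ over $T\in\mathcal T(\beta,D)$. If $D\ge\ln(e/\beta)$, $\beta D\le1/12$, and $N\ge e^{2D}/\beta$, then
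$$\mathcal W(\mathcal U)\le C\sqrt\beta\,D^{5/2}.$$

*Proof.* See Appendix A. $\square$

### B. Proof of Theorem 5.1

We use Talagrand's comparison theorem in the following form [14, Secs. 8.5 and 8.6]. Let $Y$ be a centered continuous process on a bounded set $\mathcal B\ni0$, with $Y(0)=0$ and
$$P\big(|Y(z)-Y(z')|>t\|z-z'\|\big)\le2e^{-t^2/2}\qquad(t>0).$$
Then, for $u\ge0$, with probability at least $1-2e^{-u^2}$,
$$\sup_{\mathcal B}|Y|\le C\Big(\mathcal W(\mathcal B)+u\sup_{z\in\mathcal B}\|z\|\Big).\tag{9}$$

By Hoeffding's inequality, this applies to $X_i-EX_i$ for $i=1,2$. By (4), $EX_1=0$. Also $EX_2\le0$, because for $|\zeta|=1$,
$$E|\Im[\zeta c_0(k)]|\ge E(\Im[\zeta c_0(k)])^2=\tfrac12 .$$

*Normalization.* Let $D_1=KD$, where the absolute constant $K\ge1$ is fixed below. The constant in the theorem is chosen last. We may therefore assume that $\beta D_1\le1/12$, that $N\ge e^{2D_1}/\beta^4$, and that $N$ exceeds any given absolute constant. Put
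$$\lambda=\frac{e^{-D_1}\operatorname{tr}T+\tau_\beta(T)}{\beta N},\qquad T'=T/\lambda .$$
Then $\operatorname{tr}T'\le\beta e^{D_1}N$ and $\tau_\beta(T')\le\beta N$. Apply concavity of the logarithm to the leading eigenvalues, and $\ln(1+t)\le t$ to the others. This gives
$$\ln\det(I+T')\le\beta N\ln(1+e^{D_1})+\beta N\le3\beta D_1N .$$
Thus $T'_f\in\mathcal T(\beta,D_1)$ for every $f$.

*Width.* In case (a), Proposition 5.2 allows $\eta=12\beta D_1$ in Proposition 5.3. In case (b), the matrix $Q$ of $T'_f$ has constant diagonal and trace at most $2\beta N$, so we take $\eta=2\beta$. In case (c), we use Proposition 5.4. In all cases the relevant width is at most $C\sqrt\beta D_1^\nu$.

*Probability.* Apply (9) with $u=N^{1/8}$. By (8), $u\sup\|z\|\le\sqrt\beta$.

In case (c), one application to each of the two processes on $\mathcal U$ covers all $T$ and $f$. In cases (a) and (b), apply (9) at $N^2$ equally spaced Doppler frequencies. Since $\mathcal B(T'_f)=p^*\odot\mathcal B(T')$, moving $f$ to the nearest grid point changes each $z$ by at most $2\pi/N$ in $l_1$ and preserves $\|z\|_1$. It therefore changes $\delta$ by at most $2\pi/N$.

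Hence, outside an event of probability at most $4N^2e^{-N^{1/4}}\le1/N$,
$$\delta(c_0,T'_f)\le C_0\sqrt\beta\,D_1^\nu\quad\text{for all }f,$$
where the absolute constant $C_0$ does not depend on $K$.

*Conclusion.* Choose $K$ so that $36C_0^2D_1^5e^{-D_1}\le e^{-D}$ for all $D\ge1$. Put $\epsilon_1=6C_0\sqrt\beta D_1^\nu$. If the constant in the theorem is large enough, then $\epsilon_1\le\epsilon/12\le1/6$. Moreover, $\operatorname{tr}T'\le N^2\le4^L$. Theorem 4.1, applied to $T'_f$, gives
$$c^\dagger T_fc\le\lambda\epsilon_1^2N=36C_0^2D_1^{2\nu}\big(e^{-D_1}\operatorname{tr}T+\tau_\beta(T)\big),$$
which implies (6). $\square$

For clutter of rank at most $\beta N$, taking the largest admissible $D$ gives the three achievability bounds in Section I. In case (a), with clutter to noise ratio $\gamma=\operatorname{tr}T/N$, inequality (2) becomes
$$c^\dagger Rc\ge N\big(1-\gamma e^{-\kappa\epsilon/\sqrt\beta}\big).$$
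The theorem also covers a fixed bounded spectral density supported on a set of measure less than $\beta$. In that case $\tau_\beta(T)=o(N)$ by Szegő's eigenvalue distribution theorem.

## VI. Performance Analysis

We now bound the rejection attainable by any algorithm. Part (a) below matches Theorem 5.1(a).

**Theorem 6.1:** Fix $0<\beta\le1$ and $0<\epsilon\le2$.

(a) If $\epsilon\le1$, there is a sequence of stationary matrices of rank at most $\beta N$ such that, for a random reference and with probability tending to one as $N\to\infty$,
$$J_0\ge e^{-C(1+\epsilon/\sqrt\beta)}\operatorname{tr}T .$$

(b) For all sufficiently large $N$, there is a stationary $T$ of rank at most $\beta N$ such that every reference satisfies
$$\int_0^1J_f\,df\ge e^{-C(1+\epsilon^2/\beta)}\operatorname{tr}T .$$

*Proof.* For an integer $d\ge1$, chosen below, put
$$n=\lceil8d/\beta\rceil,\qquad q=\lceil N/n\rceil,\qquad\rho=n/d^2\le9/(\beta d).$$
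Assume $N\ge2n^2$.

*The clutter.* For $0\le a<q$ and $|i|\le2d-2$, let $v_{a,i}(a+qk)=e^{j2\pi ik/(4n)}$, with all other entries zero. Set $T=\sum_{a,i}v_{a,i}v_{a,i}^\dagger$. Its entries depend only on the difference of the indices, so it is stationary. Moreover,
$$\operatorname{rank}T\le4dq\le\beta N,\qquad\operatorname{tr}T\le4dnq .$$
At least $q-n\ge q/2$ residue classes modulo $q$ contain exactly $n$ indices. We call these classes *complete*.

*A short window in the clutter space.* Define the polynomial $F$ of degree $d-1$ by
$$F(\sin^2\phi)=\frac{\sin^2(d\phi)}{d^2\sin^2\phi}.$$
We have $F(0)=1$ and $0\le F(t)\le\min(1,1/(d^2t))$ on $[0,1]$. Markov's derivative inequality, applied to $F-1/2$, gives $F(t)\ge1-d^2t$ there. Chebyshev's growth inequality gives $|F|\le(3+\sqrt8)^{d-1}\le6^d$ on $[-1,1]$.

Let $z(k)=F(\sin(\pi k/(2n)))^2$ for $0\le k<n$. Then
$$z(0)=1,\qquad0\le z(k)\le\min(1,\rho^2/k^2),\qquad z(k)\ge\tfrac14\ \text{ for }k\le\rho/\pi.\tag{10}$$

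The trigonometric polynomial $F(\sin t)^2$ has degree at most $2d-2$, and its squared Fourier coefficients sum to at most $6^{4d}$. Write $Y_a(x)=\sum_kz(k)x(a+qk)$. The Cauchy–Schwarz inequality gives
$$x^\dagger Tx\ge6^{-4d}\sum_{a\text{ complete}}|Y_a(x)|^2.\tag{11}$$
Since $\operatorname{tr}T\le4d^3\rho q$, a lower bound $e^{-Cd}\rho q$ on this sum yields a leakage of at least $e^{-Cd}\operatorname{tr}T$, with a larger $C$.

If $\rho\le1/2$, then (10) gives $|Y_a(x)|\ge1-\pi^2\rho^2/6>1/2$ for every phase code $x$, and the required bound follows in both parts. We may thus assume $\rho>1/2$. Then (10) gives
$$\rho/51\le\|z\|^2\le\|z\|_1\le4\rho.\tag{12}$$

*Part (b).* Take $d=\lceil3\cdot10^4\epsilon^2/\beta\rceil$. By (12), $\epsilon^2\|z\|_1^2\le\|z\|^2/4$. Every feasible $c$ satisfies
$$|Y_a(c\odot p)|^2\ge\tfrac12|Y_a(c_0\odot p)|^2-\epsilon^2\|z\|_1^2 .$$
The right side does not depend on $c$. By Parseval's identity, its integral over $f$ is at least $\|z\|^2/4\ge\rho/204$. Now (11) proves (b).

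*Part (a).* Take $d=\lceil\epsilon/\sqrt\beta\rceil$, so that $\epsilon^2\rho\le9d$. Call a complete class *blocked* if $|Y_a(c)|^2\ge\kappa\rho$ for all feasible $c$. We claim that each complete class is blocked with probability at least $e^{-C(1+\epsilon^2\rho)}$.

Suppose first that $\epsilon\le1/2000$, and put $t=\max(1/\|z\|,2000\epsilon)\le1$. Tilt the law of the reference by the density
$$\Lambda=\prod_k\big(1+tz(k)\Re[c_0(a+qk)]\big).$$
By (4), $E\Lambda=1$ and $E\Lambda^2\le e^{t^2\|z\|^2/2}$. Under the tilted law, $\Re[Y_a(c_0)]$ has mean $t\|z\|^2/2$ and variance at most $\|z\|^2$. By Cantelli's inequality, the event
$$A=\{\Re[Y_a(c_0)]\ge t\|z\|^2/4\}$$
has tilted probability at least $1/17$. The Cauchy–Schwarz inequality then gives
$$P(A)\ge17^{-2}e^{-t^2\|z\|^2/2}\ge e^{-C(1+\epsilon^2\rho)}.$$
On $A$, by (12), every feasible $c$ satisfies
$$\Re[Y_a(c)]\ge(t/4-204\epsilon)\|z\|^2\ge t\|z\|^2/8\ge\|z\|/8 ,$$
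so the class is blocked.

Suppose next that $1/2000<\epsilon\le1$. Require the phase of $c_0(a+qk)$ to lie in $[-\pi/12,\pi/12]$ for all $k<n$ with $k\le\lceil100\rho\rceil$. Each condition has probability at least $1/24$, so all hold with probability at least $e^{-C\epsilon^2\rho}$. A feasible code changes each phase by at most $\pi/3$, so these entries of $c$ have real part above $1/4$. By (10),
$$\Re[Y_a(c)]\ge\frac{\rho}{16\pi}-\frac{\rho}{100}\ge\frac{\rho}{105}.$$
Since $\rho>1/2$, this proves the claim.

Different classes are blocked independently, and $q\to\infty$. With probability tending to one, at least $e^{-Cd}q$ classes are therefore blocked. Now (11) proves (a). $\square$

Finally, we consider the P3 code $c_0(k)=e^{j\pi k^2/N}$ used in [2].

**Proposition 6.2:** Let $1\le m<N$, and let $T$ be the orthogonal projector onto the tones with frequencies $i/N$, $0\le i<m$. For the P3 reference and every $f$,
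$$\sqrt{J_f/\operatorname{tr}T}\ge1-\epsilon^2/2-CN^{3/4}/m .$$

*Proof.* See Appendix B. $\square$

For $m=\lfloor\beta N\rfloor$ and $\epsilon\le1$, the rejection is thus at most $20\log_{10}2+o(1)$ dB, however small the fixed $\beta$ is. This clutter is circulant. By Theorem 5.1(b), a random reference rejects it by at least $\kappa\epsilon^2/\beta$ dB once $\epsilon\ge C\sqrt\beta$.

The difference has a simple cause. A chirp radiates each band during one time interval, where a phase change of less than a right angle cannot cancel it. A random code spreads each band over the whole burst, so that all pulses can share the correction.

## VII. Conclusions

For long codes with continuous phases, a random reference, and $C\sqrt\beta\le\epsilon\le1$, we have shown that the worst-case rejection of prescribed stationary clutter of rank at most $\beta N$ has order $\epsilon/\sqrt\beta$ dB. We have also given a guarantee that is uniform over all such clutter when $\epsilon^2\ge C\beta\ln^5(e/\beta)$, and a limit valid for every reference. The comparison with P3 shows that the choice of reference can change the rejection by an unbounded number of decibels.

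The constants are not optimized, and the results give no numerical guarantee for short codes. The exact order for the best universal reference remains open, between Theorems 5.1(c) and 6.1(b). So does the case where the transmitted code, and not only the reference, has a finite alphabet.

## VIII. Appendix A: Proof of Proposition 5.4

Let $\mathcal V=N\mathcal U$ and $\ell=6\beta D\le1/2$. We use the normalized norms $|u|_q=(N^{-1}\sum_k|u(k)|^q)^{1/q}$. Diameters refer to $|\cdot|_2$. By (8), the diameter of $\mathcal V$ is at most $r_0=2(\beta e^DN)^{1/4}$.

*Differences.* Let $u$ be a difference of two points of $\mathcal V$, arising from $T_1$ and $T_2$, and put $S=T_1+T_2$. Then $|u|_1\le2$. The polar decomposition of $[T_1^{1/2},-T_2^{1/2}]$ gives $u=S^{1/2}y$ with $\|y\|^2\le2N$. Also,
$$\ln\det(I+S)\le\ln\det(I+T_1)+\ln\det(I+T_2)\le\ell N .$$

For $x$ supported on one half, the Cauchy–Schwarz inequality bounds $|x^\dagger u|^2$ by both
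$$x^\dagger S(I+S)^{-1}x\,\big(\|y\|^2+\|u\|^2\big)\qquad\text{and}\qquad x^\dagger Sx\,\|y\|^2 .$$
Applying (7) to the first expression and (1) to the second gives
$$|x^\dagger u|\le3\sqrt{N\ell}\,\min(1+|u|_2,e^D)\,\|\hat x\|_\infty .$$

Let $\mathcal D$ consist of the $4N$ tones with frequencies $i/(4N)$, restricted to either half and multiplied by $\pm1$ or $\pm j$. It has at most $32N$ elements. By Bernstein's inequality, the maximum of $|\hat x|$ on this frequency grid is at least $(1-\pi/8)\|\hat x\|_\infty$. Splitting a general $x$ into its two halves and using the separation theorem, we obtain
$$u\in C\sqrt{N\ell}\,\min(1+|u|_2,e^D)\operatorname{conv}\mathcal D.\tag{13}$$

*Halving the diameter.* Let $\mathcal P\subset\mathcal V$ have diameter at most $r$, where $0<r\le r_0$. Put
$$\omega(r)=\min\Big(1,\frac{e^D}{1+r}\Big),\qquad q=2+\ln(1+r).$$
By (13), $\mathcal P$ lies in a translate of $A\operatorname{conv}\mathcal D$, with $A=C\sqrt{N\ell}\,\omega(r)(1+r)$.

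Every point of $\operatorname{conv}\mathcal D$ is within $C\sqrt{q/s}$, in $|\cdot|_q$, of an average of $s$ elements of $\mathcal D$. To see this, sample the elements independently according to the convex weights and apply Hoeffding's inequality in each coordinate. The number of such averages is at most $[e(1+32N/s)]^s$. We can therefore divide $\mathcal P$ into at most that many cells, within each of which all differences satisfy $|u|_q\le CA\sqrt{q/s}$.

Hölder's inequality gives $|u|_2^{2-2/q}\le|u|_1^{1-2/q}|u|_q$. Since $|u|_1\le2$, $|u|_2^{2/q}\le e^2$, and $|u|_2\le|u|_q$, these differences satisfy
$$|u|_2(1+|u|_2)\le16|u|_q\le CA\sqrt{q/s}.$$
Take $s=\lceil C_1N\ell q\,\omega(r)^2/r^2\rceil$ with a large absolute constant $C_1$. The right side is then at most $r(1+r)/4$, so $|u|_2\le r/2$.

The ceiling changes $s$ by at most a constant factor, because $N\ell\omega(r)^2/r^2\ge1/64$. When $\omega(r)=1$, this follows from $r\le e^D$ and $N\ge e^{2D}/\beta$. Otherwise it follows from $1<r\le r_0$. Furthermore, $N/s\le(1+r)^4/\beta$ and $\ln(1/\beta)\le D$. The logarithm of the number of cells is thus at most
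$$H(r)=CN\ell\,\frac{\omega(r)^2(D+\ln(1+r))^2}{r^2}.$$

*Chaining.* Apply this subdivision successively at the scales $r_i=2^{-i}r_0$. Stop at the first $i_*$ with $r_{i_*}\le\sqrt\beta$, and choose a representative in every cell. The process $N^{-1}\Re[u^\dagger g]$ has increments with standard deviation $N^{-1/2}|u-u'|_2$. Bounding the expected maximum of the increments at each level gives
$$\begin{aligned}
\mathcal W(\mathcal U)&\le\sqrt2\,r_{i_*}+\frac C{\sqrt N}\sum_{i<i_*}r_i\Big(\sum_{k\le i}H(r_k)\Big)^{1/2}\\
&\le\sqrt{2\beta}+\frac C{\sqrt N}\sum_{i<i_*}r_i\sqrt{H(r_i)}\\
&\le\sqrt{2\beta}+C\sqrt\ell\sum_{i<i_*}\omega(r_i)\big(D+\ln(1+r_i)\big).
\end{aligned}$$
There are $O(D)$ scales with $\sqrt\beta<r_i\le e^D$, and each contributes $O(D)$. The larger scales contribute $O(D)$ in total, because $\omega$ decays geometrically along them. Hence $\mathcal W(\mathcal U)\le C\sqrt\ell D^2\le C\sqrt\beta D^{5/2}$. $\square$

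## IX. Appendix B: Proof of Proposition 6.2

Let $\mathcal I$ be the set of indices $k$ for which $(k+\frac12)/N+f$ lies in $[0,m/N)$ modulo one. It has $m$ elements and consists of at most two intervals. Let $z$ equal $c_0$ on $\mathcal I$ and zero elsewhere. Since $T_f$ is an orthogonal projector, every feasible $c$ satisfies
$$(1-\epsilon^2/2)m\le\Re[z^\dagger c]\le\sqrt{m\,c^\dagger T_fc}+\sqrt N\,\|(I-T_f)z\|.\tag{14}$$
Moreover,
$$\|(I-T_f)z\|^2=\frac1N\sum_{i=m}^{N-1}|S_i|^2,\qquad S_i=\sum_{k\in\mathcal I}e^{j2\pi(k^2/(2N)+fk-ik/N)}.$$

The Kusmin–Landau inequality [15] bounds $|\sum_ke^{j2\pi\phi_k}|$ by $1/t$ when the increments $\phi_{k+1}-\phi_k$ are monotone and lie in an integer translate of $[t,1-t]$, with $t>0$. Put $\Delta_i=\min(i-m,N-i)$. If $\Delta_i>0$, the inequality applies on each interval of $\mathcal I$ with $t=\Delta_i/N$. For every $i$, it also applies with $t=N^{-1/2}$ after at most $\lceil\sqrt N\rceil$ terms are removed at each end. Thus
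$$|S_i|\le C\min(\sqrt N,N/\Delta_i).$$
Each value of $\Delta_i$ occurs at most twice, so $\|(I-T_f)z\|^2\le C\sqrt N$. Dividing (14) by $m=\operatorname{tr}T$ completes the proof. $\square$
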